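# How Many Quantiles Does a Spectral Risk Measure Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandey, Prashanth and Bhat estimate a spectral risk measure (SRM) by applying the trapezoidal rule to sample quantiles. We determine the best accuracy available from $m$ quantiles at prescribed levels, however the levels are chosen and the quantiles are combined. Under a moment, sub-Gaussian or sub-exponential condition, the minimax error is $(K+o(1))/m$, and we identify $K$ for every bounded coherent spectrum. For the mean, in units of the standard deviation, $K=\pi$. For conditional value-at-risk under finite variance we solve the problem exactly for every $m$. With $n$ samples and finite variance, order $n^{1/2}$ quantiles are necessary and sufficient for the root-$n$ rate. For log-concave distributions the answer is $n^{1/6}$, and we give a matching estimator that concentrates exponentially.

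## 1 Introduction

The value-at-risk (VaR) $V(\beta)$ of a random variable (r.v.) $X$ is its $\beta$-quantile. A spectral risk measure [2] averages these quantiles against a risk-aversion function $\varphi$:
$$\mathrm S(X)=\int_0^1\varphi(\beta)V(\beta)\,d\beta. \tag{1}$$
Taking $\varphi\equiv1$ gives the mean. Taking $\varphi=\mathbb I\{\beta>\alpha\}/(1-\alpha)$ gives conditional value-at-risk (CVaR).

Pandey, Prashanth and Bhat [1] estimate (1) by the trapezoidal rule on $m$ equal sub-intervals, with quantiles taken from $n$ i.i.d. samples. Each of their concentration bounds carries a condition on $m$. For accuracy $\epsilon$ and bounded support, they need $m\gtrsim\epsilon^{-1}$ or $m\gtrsim\epsilon^{-1/2}$, depending on the regularity of the density. For Gaussian and exponential distributions, their condition has the form $m\gtrsim\epsilon^{-1/2}\exp(cn\epsilon^2)$.

We ask how small $m$ can be, and make three contributions.

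First, we find the minimax error of $m$ quantiles with its sharp asymptotic constant, for every bounded coherent spectrum and a general family of tail conditions. The lower bound covers nonlinear rules. With finite variance, the same constant holds for sample quantiles whenever $1\ll m\ll\sqrt n$.

Second, for CVaR under finite variance, we show that the exact minimax error for each $m$ is the value of an explicit convex program. For the mean, $m=1$ gives the mean–median inequality of Hotelling and Solomons [3], while $m=3$ gives
$$\Big|\mathbb EX-\tfrac3{10}V(\tfrac3{16})-\tfrac25V(\tfrac12)-\tfrac3{10}V(\tfrac{13}{16})\Big|\le\tfrac{\sqrt7}{5}\,\sigma(X).$$
No function of three prescribed quantiles has a smaller constant.

Third, for log-concave distributions, which include the Gaussian and the exponential, we show that $m\asymp\epsilon^{-1/3}$ is necessary and sufficient. We also show that the two bounded-support conditions of [1] have the optimal order.

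Other work on SRM estimation [4, 5, 6] studies the error as a function of $n$, with the whole sample available. Quadrature rules for SRMs were compared numerically in [7], and an approximation of CVaR by four VaRs was proposed in [8]. The choice of a few order statistics in parametric models goes back to [9].

The closest minimax result is due to Kiefer [10]. For monotone functions with values in $[0,1]$, he showed that equal spacing is optimal and has error $1/(2m+2)$. Randomized and instance-dependent versions appear in [11, 12], again for bounded functions. Under a variance bound, equal spacing has error at least of order $m^{-1/2}$ (Remark 1; compare [13]), so the levels become the main unknown. The projection method [14, 15] bounds the error of a *given* linear rule in units of $\sigma$, and we use its basic inequality. To our knowledge, the optimization over levels and rules solved here is new.

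We borrow several other ideas. The step-function pairs in our lower bounds follow [10], and the smooth bumps follow [16]. The optimality of linear rules in Theorem 2 is in the spirit of Sukharev's theorem [17]. The functional defining $K$ is a weighted form of the one in quantization theory [18], where the grid may depend on the distribution.

Section 2 sets up the problem. Section 3 treats moment conditions, and Section 4 treats log-concave distributions and the bounded classes of [1]. The proofs are in Section 5, and Section 6 concludes.

## 2 Preliminaries

We identify a nondecreasing function $V$ on $(0,1)$ with its left-continuous version, and with the r.v. $V(U)$ for $U$ uniform. Its a.e. derivative is $V'$ and its Stieltjes measure is $dV$. The sample quantile function is $\widehat V_n(\beta)=X_{(\lceil n\beta\rceil)}$. We write $\sigma$ for the standard deviation and set $\Phi(\beta)=\int_0^\beta\varphi$.

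We use the following assumptions, and (A1) is in force throughout.

**(A1)** $\varphi$ is nondecreasing, $0\le\varphi\le C_1$, and $\Phi(1)=1$.

**(A2)** $\Psi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, $\Psi(0)=0$, and $\liminf_{x\to\infty}\Psi(x)/x^p>0$ for some $p>1$.

**(A2′)** Condition (A2) holds with $p=2$.

The spread of $X$ is measured by
$$D(X)=\inf\{\lambda>0:\ \mathbb E\,\Psi(|X-c|/\lambda)\le1\text{ for some }c\in\mathbb R\}.$$
For $\Psi(x)=x^2$ this is $\sigma$. The choices $\exp(x^2)-1$ and $\exp(x)-1$ give the sub-Gaussian and sub-exponential scales. Let $\mathcal B$ be the convex set of nondecreasing $V$ with $\int_0^1\Psi(|V|)\le1$.

An *$m$-quantile rule* consists of levels $0<\beta_1<\dots<\beta_m<1$ and an arbitrary map $T:\mathbb R^m\to\mathbb R$. Let $e_m$ be the infimum of those $\kappa$ for which some rule satisfies
$$\big|\mathrm S(X)-T(V(\beta_1),\dots,V(\beta_m))\big|\le\kappa D(X)\quad\text{whenever }D(X)<\infty. \tag{2}$$

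An *$m$-quantile estimator* is a Borel function $\widehat T$ of $X_{(r_1)},\dots,X_{(r_m)}$, with the ranks fixed in advance. Let $R_{n,m}$ be the infimum of those $\kappa$ for which some such estimator satisfies $\mathbb E|\widehat T-\mathrm S(X)|\le\kappa D(X)$ whenever $D(X)<\infty$. The bounded-support estimator of [1] is of this type with $m+1$ ranks, if level $0$ is read as the sample minimum.

## 3 Distributions with a moment condition

### 3.1 Estimation scheme

Our estimators are weighted averages
$$\widehat{\mathrm S}_{n,m}=\sum_k w_k\widehat V_n(\beta_k),\qquad w_k\ge0,\quad\sum_kw_k=1. \tag{3}$$
The levels and weights are chosen so that the staircase $W(\beta)=\sum_{\beta_k\le\beta}w_k$ stays in a band around $\Phi$ that narrows near $0$ and $1$. Lemma 2 gives the general construction.

For finite variance there is also a closed form. Put $\delta=\pi/(m+2)$ and
$$y_k=\frac{2\sin(k\delta)\sin((k+1)\delta)}{(m+2)\cos\delta},\qquad z_k=\sum_{j=1}^ky_j,$$
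and take
$$\beta_k=\frac{z_{k-1}+z_k}2,\qquad w_k=\Phi(z_k)-\Phi(z_{k-1}),\qquad 1\le k\le m. \tag{4}$$
For large $m$, $\beta_k\approx(\theta-\sin\theta)/(2\pi)$ with $\theta=2\pi k/m$. This map is known in quadrature as Sidi's $\sin^2$ transformation [19].

### 3.2 Minimax bounds

Define
$$K=\frac12\sup_{V\in\mathcal B}\Big(\int_0^1\sqrt{\varphi V'}\,d\beta\Big)^2. \tag{5}$$

**Theorem 1 (Sharp constant).** *Assume (A2). Then $0<K<\infty$, and the following hold.*

**(i)** *We have $m\,e_m\to K$ as $m\to\infty$, and weighted averages attain this limit. The lower bound persists if each level may be chosen as a function of the quantiles already seen.*

**(ii)** *Under (A2′), $m\,R_{n,m}\to K$ whenever $m\to\infty$ and $m/\sqrt n\to0$.*

**(iii)** *Under (A2′), $R_{n,m}\asymp m^{-1}+n^{-1/2}$ for all $m,n\ge1$, with constants depending only on $\varphi$ and $\Psi$.*

*Proof.* See Section 5.1. ∎

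**Proposition 1 (Values of the constant).**

**(i)** *For the mean,*
$$K=\min_{a>0}\ (1+a)\int_0^\infty\frac{dx}{a+\Psi(x)}.$$
*This equals $\pi$ for $\Psi=x^2$, equals $\pi/[(p-1)^{1-1/p}\sin(\pi/p)]$ for $\Psi=x^p$, and equals $2$ for $\Psi=\exp(x)-1$.*

**(ii)** *For CVaR at level $\alpha\in[0,1)$ and $D=\sigma$,*
$$K=\frac12\sqrt{\frac{\theta^3}{(1-\alpha)(\theta-\sin\theta)}},\qquad\text{where }\theta\in(\pi,2\pi]\text{ solves }\ \frac{\theta-\sin\theta}{\theta-2\tan(\theta/2)}=1-\alpha.$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Finite variance: every $m$).** *Let $D=\sigma$ and $m\ge1$.*

**(i)** *The rule (4) satisfies (2) with*
$$\kappa=C_1\sqrt{\frac m{m+2}}\,\tan\frac\pi{m+2}\le\frac{\pi C_1}{m+2},$$
*and the corresponding estimator satisfies*
$$\mathbb E|\widehat{\mathrm S}_{n,m}-\mathrm S|\le C_1\sigma\Big(\frac\pi{m+2}+\frac3{2\sqrt n}\Big).$$

**(ii)** *For CVaR at level $\alpha\in[0,1)$,*
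$$e_m^2=\inf_{v,w}\ \max\Big\{\sum_{k=0}^m\frac{(w_{k+1}-v_k)^2}{h_k},\ \sum_{k=0}^m\frac{(w_k-v_k)^2}{h_k}\Big\}, \tag{6}$$
*where $h_k=(1-\alpha)v_k+\alpha\,\mathbb I\{k=0\}$ and $w_0=w_{m+1}=0$. The infimum is over probability vectors $(v_0,\dots,v_m)$ and $(w_1,\dots,w_m)$ with $w_1\ge v_0$ and all $h_k>0$. At any feasible point, the weights $w_k$ and levels $\beta_k=h_0+\dots+h_{k-1}$ satisfy (2) with $\kappa^2$ equal to the objective.*

**(iii)** *For the mean,*
$$e_m^2=\frac12\Big(\min_w\sum_{k=0}^m\sqrt{w_k^2+w_{k+1}^2}\Big)^2-1,$$
*where $w$ ranges over probability vectors. For a minimizing $w$, the optimal gaps $h_k$ are proportional to the summands.*

*Proof.* See Section 5.2. ∎

For $m=1$, part (ii) gives the level $(1+\alpha)/2$ and $e_1=(1-\alpha^2)^{-1/2}$. Part (iii) gives the following minimax rules for the mean.

| $m$ | Levels | Weights | $e_m$ |
|---|---|---|---|
| 1 | $1/2$ | $1$ | $1$ |
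| 2 | $1-1/\sqrt2,\ 1/\sqrt2$ | $1/2,\ 1/2$ | $\frac12\sqrt{2\sqrt2-1}\approx0.676$ |
| 3 | $3/16,\ 1/2,\ 13/16$ | $3/10,\ 2/5,\ 3/10$ | $\sqrt7/5\approx0.529$ |

By Proposition 1, the closed form (4) is asymptotically minimax for the mean, including the constant.

**Remark 1.** A rule whose top level is $1-t$ cannot distinguish the constant $0$ from a Bernoulli$(t)$ variable. The latter has $\mathrm S\ge t$ and $\sigma\le\sqrt t$, so $\kappa\ge\sqrt t$. Equally spaced levels therefore have error at least of order $m^{-1/2}$.

## 4 Log-concave distributions

### 4.1 Estimation scheme

Let $M=\lfloor(m+3)/4\rfloor$ and $t_j=\frac12(j/M)^4$ for $1\le j\le M$. The points $t_j$ and $1-t_j$ form a graded mesh, a standard device for endpoint singularities.

Between consecutive mesh points, let $\Pi V$ be the quadratic that agrees with $V$ at both ends and at the midpoint. Extend $\Pi V$ continuously by constants to $(0,t_1)$ and $(1-t_1,1)$. The estimator is
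$$\widetilde{\mathrm S}_{n,m}=\int_0^1\varphi\;\Pi\widehat V_n\,d\beta. \tag{7}$$
It is a linear combination of $4M-3\le m$ sample quantiles.

### 4.2 Concentration bounds

**Theorem 3 (SRM concentration: log-concave case).** *There are universal constants $C,C',c>0$ with the following property. If $X$ has a log-concave density and $m,n,q\ge1$, then with probability at least $1-\exp(-q)$,*
$$|\widetilde{\mathrm S}_{n,m}-\mathrm S|\le C\,C_1\sigma\Big(\frac1{m^3}+\sqrt{\frac qn}+\frac{q\log(2m)}n\Big).$$
*In particular, for $0<\epsilon\le1$ and $m=\lceil C'\epsilon^{-1/3}\rceil$,*
$$\mathbb P\big(|\widetilde{\mathrm S}_{n,m}-\mathrm S|>C_1\sigma\epsilon\big)\le3\exp(-cn\epsilon^2).$$

*Proof.* See Section 5.3. ∎

Unlike in the Gaussian and exponential theorems of [1], $m$ does not depend on $n$. The estimator needs no truncation or knowledge of the scale, and $\varphi$ may be discontinuous.

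For the converse, consider three nested classes:

- $\mathcal P_1$ contains the distributions supported on an interval in $[-2,2]$ on which the density satisfies $f\ge1/2$.
- $\mathcal P_2$ contains the members of $\mathcal P_1$ with $|f'|/f^3\le2$ on that interval.
- $\mathcal P_3$ contains the log-concave members of $\mathcal P_2$.

**Theorem 4 (Lower bound: bounded support).** *There is $c>0$, depending only on $\varphi$, such that for $s\in\{1,2,3\}$ and every $m$-quantile estimator $\widehat T$, some distribution in $\mathcal P_s$ satisfies*
$$\mathbb P\big(|\widehat T-\mathrm S|\ge c\,(m^{-s}+n^{-1/2})\big)\ge\tfrac14.$$

*Proof.* See Section 5.4. ∎

The cases $s=1,2$ show that the conditions $m\gtrsim\epsilon^{-1}$ and $m\gtrsim\epsilon^{-1/2}$ in Theorem 1 of [1] are necessary for every $m$-quantile estimator. The case $s=3$ matches Theorem 3, so the root-$n$ rate over log-concave distributions requires exactly order $n^{1/6}$ quantiles.

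## 5 Proofs

The constants $c$ and $C$ may change from line to line.

### 5.1 Proof of Theorem 1

We first state and prove five lemmas. Three concern quadrature, and two concern sampling.

**Lemma 1 (Quadrature error).** *For a weighted average with staircase $W$ and any integrable $V$,*
$$\mathrm S(V)-\sum_kw_kV(\beta_k)=\int(W-\Phi)\,dV.$$
*If $g\ge0$ is absolutely continuous on $[0,1]$ and vanishes at both ends, then $\int g\,dV\le\|g'\|_{p/(p-1)}\|V-c\|_p$ for all $p>1$ and $c\in\mathbb R$. In particular, $\int g\,dV\le\|g'\|_2\,\sigma$.*

*Proof.* Integrate the identity
$$V(\beta)-V(\tfrac12)=\int\big(\mathbb I\{t<\beta\}-\mathbb I\{t<\tfrac12\}\big)\,dV(t)$$
against $d\Phi-dW$ and apply Fubini's theorem. This proves the first claim. For bounded $V$ we have $\int g\,dV=-\int g'(V-c)$, and Hölder's inequality applies. For general $V$, clip $V-c$ and use monotone convergence. ∎

Fix $\gamma\in(1/p,1)$ and put $g_0(\beta)=(\beta(1-\beta))^\gamma$. Let $\mathcal G$ consist of the functions $g=\rho g_0$ with $\rho$ continuous and positive on $[0,1]$. For $g\in\mathcal G$, set
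$$G(g)=\sup_{V\in\mathcal B}\int g\,dV,\qquad H(g)=\int_0^1\frac\varphi g.$$
Here $H$ is finite because $\gamma<1$. Also $G$ is finite, by Lemma 1 applied to $g_0$, because $\gamma>1/p$ and $\mathcal B$ is bounded in $L^p$.

**Lemma 2 (Staircase in a band).** *Let $g\in\mathcal G$. For each $\tau>0$ there is a weighted average with $M(\tau)$ levels and $|W-\Phi|\le\tau g$, such that $\limsup_{\tau\to0}\tau M(\tau)\le H(g)/2$.*

*Proof.* Start with $\beta_0=z_0=0$. While $z_k<1$, set
$$\beta_{k+1}=\inf\{\beta>\beta_k:\Phi(\beta)-\tau g(\beta)>z_k\},\qquad z_{k+1}=\min_{[\beta_{k+1},1]}(\Phi+\tau g).$$
We have $\Phi<\tau g$ near $0$, and $z_k\ge\Phi(\beta_k)$. It follows that
$$\beta_k<\beta_{k+1}<1,\qquad\Phi(\beta_{k+1})-\tau g(\beta_{k+1})=z_k,\qquad z_k<z_{k+1}\le1.$$
With weights $w_k=z_k-z_{k-1}$, the band condition holds by construction.

It remains to count the steps. For $k\ge1$ with $z_k<1$, let $l_k$ attain the minimum defining $z_k$. Then
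$$\Phi(\beta_{k+1})-\Phi(l_k)=\tau\big(g(l_k)+g(\beta_{k+1})\big)>0. \tag{8}$$
The intervals $J_k=(l_k,\beta_{k+1})$ are therefore nonempty and disjoint. Discard the one containing $1/2$, if there is one, and sum over the rest to define
$$f_\tau=\sum_k\frac{\varphi\,\mathbb I_{J_k}}{g(l_k)+g(\beta_{k+1})}.$$
By (8), each summand has integral $\tau$. Since $g_0$ is monotone on each retained interval, $f_\tau\le C\varphi/g$ with $C$ independent of $\tau$. Hence the construction stops, and $\tau(M(\tau)-2)\le\int f_\tau$.

By (8), $\int_{J_k}\varphi\le2\tau\max g$. So if $\beta$ is interior to $\{\varphi>0\}$, the ends of any $J_k$ containing $\beta$ tend to $\beta$ as $\tau\to0$. Thus $\limsup_{\tau\to0}f_\tau\le\varphi/(2g)$ a.e., and the reverse Fatou lemma finishes the proof. ∎

The next lemma shows that a single band, chosen without knowing $V$, comes arbitrarily close to the constant (5).

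**Lemma 3 (Duality).** *We have $\inf_{g\in\mathcal G}G(g)H(g)=2K$, and $0<K<\infty$.*

*Proof.* Cauchy–Schwarz gives
$$\Big(\int\sqrt{\varphi V'}\Big)^2\le\int\frac\varphi g\cdot\int g\,dV, \tag{9}$$
so $2K\le G(g)H(g)<\infty$. Small multiples of the identity lie in $\mathcal B$, so $K>0$.

For the reverse inequality, let $\mathcal M$ be the weak closure of $\{g_0\,dV:V\in\mathcal B\}$ among finite measures on $[0,1]$. This set is convex and compact. Members of $\mathcal B$ are uniformly bounded on compact subsets of $(0,1)$. By Helly's selection theorem and Fatou's lemma, each $\mu\in\mathcal M$ therefore equals $g_0\,dV$ on $(0,1)$ for some $V\in\mathcal B$.

Put $d\nu=(\varphi/g_0)\,d\beta$ and, for continuous $\rho>0$,
$$L(\rho,\mu)=\int\rho\,d\mu+\int\rho^{-1}d\nu.$$
Fix $\mu$, and let $f_\mu,f_\nu$ be the densities with respect to $\mu+\nu$. Insert for $\rho$ the Borel function $\sqrt{f_\nu/f_\mu}$, clipped to $[1/A,A]$. The resulting integrand is at most $f_\mu+f_\nu$. As $A\to\infty$, the value of $L$ therefore tends to
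$$2\int\sqrt{f_\mu f_\nu}\,d(\mu+\nu)=2\int\sqrt{\varphi V'}\le2\sqrt{2K}.$$
Each clipped function is an $L^1(\mu+\nu)$ limit of continuous functions with the same bounds. Hence $\inf_\rho L(\rho,\mu)\le2\sqrt{2K}$.

The function $L$ is convex in $\rho$, affine in $\mu$, and separately continuous. Since $\mathcal M$ is compact, Sion's minimax theorem [20] gives
$$\inf_{g\in\mathcal G}\big(G(g)+H(g)\big)=\inf_\rho\sup_\mu L=\sup_\mu\inf_\rho L\le2\sqrt{2K}.$$
Now use $2\sqrt{GH}\le G+H$. ∎

**Lemma 4 (Sampling error).** *If $\sigma<\infty$, then $\mathbb E|\mathrm S(\widehat V_n)-\mathrm S(V)|\le3C_1\sigma/(2\sqrt n)$.*

*Proof.* Replacing $X_i$ by $X_i'$ changes $\mathrm S(\widehat V_n)$ by at most $C_1|X_i-X_i'|/n$. By the Efron–Stein inequality, the variance is at most $C_1^2\sigma^2/n$.

By (A1), $\mathrm S$ is a mixture of the functionals $I_\alpha(V)=\int_\alpha^1V$, with total mass at most $C_1$. It suffices to bound the bias of each by $\sigma/(2\sqrt n)$. For $\alpha=0$ there is no bias. For $\alpha>0$, use
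$$I_\alpha(\widehat V_n)=\max\Big\{\frac1n\sum_i\xi_iX_i:\ 0\le\xi_i\le1,\ \sum_i\xi_i=n(1-\alpha)\Big\}.$$
This is at most $(1-\alpha)V(\alpha)+n^{-1}\sum_i(X_i-V(\alpha))^+$, whose mean is $I_\alpha(V)$.

For the other direction, write $X_i=V(U_i)$ and let $N$ count the indices with $U_i>\alpha$. Spread mass $\min\{N,n(1-\alpha)\}$ equally over these indices, and the remaining mass equally over the others. Let $\mu_+$ and $\mu_-$ be the averages of $V$ on $(\alpha,1)$ and $(0,\alpha)$. Conditioning on the indicators $\mathbb I\{U_i>\alpha\}$ gives
$$I_\alpha(V)-\mathbb EI_\alpha(\widehat V_n)\le(\mu_+-\mu_-)\,\mathbb E\Big(1-\alpha-\frac Nn\Big)^+\le\frac{\mu_+-\mu_-}2\sqrt{\frac{\alpha(1-\alpha)}n}.$$
Finally, $\alpha(1-\alpha)(\mu_+-\mu_-)^2\le\sigma^2$. ∎

**Lemma 5 (Indistinguishable pairs).** *Let $Z$ be the set of points within $\eta$ of some $r_k/n$. If $V_+=V_-$ a.e. on $Z\cap(0,1)$, then the two laws of $(X_{(r_1)},\dots,X_{(r_m)})$ are within total variation distance $2\exp(-2n\eta^2)$.*

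*Proof.* Generate both samples from the same uniform variables. The observed vectors agree almost surely on the event $\max_r|U_{(r)}-r/n|\le\eta$. By the Dvoretzky–Kiefer–Wolfowitz inequality [21], this event fails with probability at most $2\exp(-2n\eta^2)$. ∎

We combine Lemma 5 with Le Cam's two-point bound. Suppose that the laws of the observations are within total variation distance $d$, and the SRMs differ by $\Delta$. Then the two expected absolute errors sum to at least $(1-d)\Delta$. Also, the two probabilities of an error of at least $\Delta/2$ sum to at least $1-d$.

**Proof of Theorem 1.** *Upper bounds in (i) and (ii).* Fix $g\in\mathcal G$ and $\zeta>0$, and put $\tau=(H(g)/2+\zeta)/m$. For large $m$, Lemma 2 provides a weighted average with at most $m$ levels. Both this average and $\mathrm S$ are equivariant under location and scale, so it suffices to consider $V\in\mathcal B$. Lemma 1 bounds the error by $\tau G(g)$. Lemma 3 then gives $\limsup m\,e_m\le K$.

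For samples, Lemma 1 gives $|\widehat{\mathrm S}_{n,m}-\mathrm S(\widehat V_n)|\le\tau\int g\,d\widehat V_n$. The step function $\mathbb E\widehat V_n$ lies in $\mathcal B$, because Jensen's inequality yields
$$\int\Psi(|\mathbb E\widehat V_n|)\le\mathbb E\int\Psi(|\widehat V_n|)=\mathbb E\Psi(|X|)\le1.$$
Hence $\mathbb E\int g\,d\widehat V_n\le G(g)$. Under (A2′), $\sigma$ is bounded on $\mathcal B$. Lemma 4 now gives $R_{n,m}\le\tau G(g)+C/\sqrt n$, which proves the upper bound in (ii).

*Lower bounds in (i) and (ii).* In (5) we may restrict to $V$ absolutely continuous on $[0,1]$. To see this, choose $u_0\in[0,1]$ with $V\le0$ to its left and $V\ge0$ to its right. The function $\beta\mapsto\int_{u_0}^\beta V'\,\mathbb I_{[t,1-t]}$ is bounded by $|V|$ in absolute value, so it lies in $\mathcal B$. It recovers the value of $\int\sqrt{\varphi V'}$ as $t\to0$.

Fix such a $V$ and an integer $N$. Let $Z$ be the closed $\eta$-neighborhood of any $m$ points. Removing $Z$ and the points $j/N$ from $(0,1)$ leaves at most $m+N$ intervals $(u,u')$. On each of them put $V_+=V(u')$ and $V_-=V(u)$. Elsewhere put $V_\pm=V$.

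Both functions are nondecreasing, and they converge uniformly to $V$ as $N\to\infty$. By the triangle inequality for the Orlicz norm, $D(V_\pm)\le1+\zeta_N$, where $\zeta_N\to0$ independently of $Z$. Two applications of Cauchy–Schwarz give
$$\Delta:=\mathrm S(V_+)-\mathrm S(V_-)=\sum_{(u,u')}\int_u^{u'}\!\varphi\int_u^{u'}\!V'\ \ge\ \frac1{m+N}\Big(\int_{(0,1)\setminus Z}\sqrt{\varphi V'}\Big)^2. \tag{10}$$

For (i), center $Z$ at the levels that the rule requests when run on $V$. The rule receives the same answers from $V_+$ and $V_-$, even if it is sequential. Therefore $\Delta\le2\kappa(1+\zeta_N)$. Let $\eta\to0$, then $m\to\infty$, then $N\to\infty$, and take the supremum over $V$.

For (ii), center $Z$ at the points $r_k/n$ and take $\eta=A/\sqrt n$. Lemma 5 gives
$$2(1+\zeta_N)R_{n,m}\ge\big(1-2\exp(-2A^2)\big)\inf_{r_1,\dots,r_m}\Delta.$$
Since $|Z|\le2Am/\sqrt n\to0$, the last integral in (10) tends to $\int_0^1\sqrt{\varphi V'}$ uniformly in the ranks. Pass to this limit, let $A,N\to\infty$, and take the supremum over $V$.

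*Part (iii).* The upper bound follows from Theorem 2(i), because $\sigma\le CD$ under (A2′). The lower bound follows from Theorem 4 with $s=1$, because $D$ is bounded on $\mathcal P_1$. ∎

### 5.2 Proof of Theorem 2

Put $\beta_0=0$, $\beta_{m+1}=1$ and $h_k=\beta_{k+1}-\beta_k$. For $a\in\mathbb R^m$, set $a_0=a_{m+1}=0$ and
$$\mathcal E(a)=\sum_{k=0}^m\frac{(a_{k+1}-a_k)^2}{h_k}.$$
This is $\|g'\|_2^2$ for the piecewise linear function $g$ through the points $(\beta_k,a_k)$, which we call the interpolant of $a$.

**Part (i).** We have $y_0=y_{m+1}=0$. For $0\le k\le m$,
$$\frac{y_{k+1}+y_k}2=\frac{2\sin^2((k+1)\delta)}{m+2},\qquad\frac{y_{k+1}-y_k}2=\frac{2\sin((k+1)\delta)\cos((k+1)\delta)\tan\delta}{m+2}.$$
The first expressions sum to $1$. Hence $z_m=1$, and these expressions are the gaps $h_k$. It follows that
$$\mathcal E(y/2)=\frac{2\tan^2\delta}{m+2}\sum_{j=1}^{m+1}\cos^2(j\delta)=\frac m{m+2}\tan^2\delta.$$

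On $[\beta_k,\beta_{k+1}]$, the convex function $|z_k-\beta|$ has end values $y_k/2$ and $y_{k+1}/2$. It therefore lies below the interpolant $g$ of $y/2$. Since $W=\Phi(z_k)$ on $[\beta_k,\beta_{k+1})$, we get $|W-\Phi|\le C_1g$. Lemma 1 gives the stated $\kappa$.

The inequality $\sqrt{m/(m+2)}\tan\delta\le\delta$ is immediate for $m=1$. For $m\ge2$, put $x=2/(m+2)\le1/2$. The Becker–Stark inequality [22] states that $\tan\delta\le\delta/(1-x^2)$, and $1-x\le(1-x^2)^2$ in this range.

For the estimator, apply the deterministic bound to $\widehat V_n$, whose standard deviation has mean at most $\sigma$. Then add the bound of Lemma 4.

**Part (ii), upper bound.** At a feasible point, $v_k=\Phi(\beta_{k+1})-\Phi(\beta_k)$. Put
$$a_k=W(\beta_k)-\Phi(\beta_k),\qquad b_k=\Phi(\beta_k)-W(\beta_k-).$$
The two sums in (6) are then $\mathcal E(a)$ and $\mathcal E(b)$.

On a cell where $\Phi$ is linear, $W-\Phi$ runs linearly from $a_k$ to $-b_{k+1}$. Since $a_k+b_k=w_k\ge0$ for all $k$, it lies between the interpolants of $-b$ and $a$. The only other cell is the first, when $\alpha>0$. There the same conclusion holds because $a_1\ge0$ and $\Phi$ is convex. Apply Lemma 1 to the positive parts of the interpolants of $a$ and $b$.

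For $\alpha=0$ this argument does not use the constraint $w_1\ge v_0$.

**Part (ii), lower bound.** Let a rule satisfy (2), and suppose first that $\beta_1\ge\alpha$. Put $v_k=\Phi(\beta_{k+1})-\Phi(\beta_k)$, so that $h$ and $v$ are related as in (6).

Take $x_0\le\dots\le x_{m+1}$ and put $d_k=x_{k+1}-x_k$. Let $V_+=x_{k+1}$ and $V_-=x_k$ on $(\beta_k,\beta_{k+1}]$. If the jumps of $V_-$ are shifted slightly to the left, the two functions agree at every level. Letting the shift tend to zero gives
$$\sum_{k=0}^mv_kd_k\le\kappa\big(\sigma(V_+)+\sigma(V_-)\big). \tag{11}$$

If $\beta_1<\alpha$, replace all levels up to $\alpha$ by the single level $\alpha$, and add levels in $(\alpha,1)$ to restore their number. Inequality (11) holds for this new grid too. Indeed, use $\max(V_-,x_1)$ in place of $V_-$. After the shift, it agrees with $V_+$ at all the original levels. It has the same CVaR as $V_-$ and no larger variance. So we may assume (11) with $\beta_1\ge\alpha$.

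Consider a step function with nondecreasing cell values $u_0,\dots,u_m$, mean $\bar u$ and standard deviation $\sigma>0$. The vector $a_k=-(\kappa/\sigma)\sum_{i<k}h_i(u_i-\bar u)$ satisfies
$$a\ge0,\qquad\mathcal E(a)=\kappa^2,\qquad\sum_{k=1}^ma_k(u_k-u_{k-1})=\kappa\sigma.$$
If $\sigma=0$, take $a=0$. Let $\mathcal K$ be the compact convex set of pairs $a,b\in[0,\infty)^m$ with $\mathcal E(a),\mathcal E(b)\le\kappa^2$. Applying this construction to $V_+$ and $V_-$, we deduce from (11) that
$$\max_{(a,b)\in\mathcal K}\ \sum_{k=0}^m(a_k+b_{k+1}-v_k)\,d_k\ge0\qquad\text{for every }d\ge0.$$
Apply the minimax theorem with $d$ in the simplex. It yields a single pair $(a,b)\in\mathcal K$ with $a_k+b_{k+1}\ge v_k$ for all $k$.

Let $A=\sum_k(a_k+b_k)$, so that $A\ge1$, and define
$$v_k'=\frac{a_k+b_{k+1}}A,\qquad w_k'=\frac{a_k+b_k}A.$$
These are probability vectors with $w_1'\ge v_0'$, and the associated gaps satisfy $h_k'\ge h_k/A>0$. Moreover,
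$$w_{k+1}'-v_k'=\frac{a_{k+1}-a_k}A,\qquad w_k'-v_k'=\frac{b_k-b_{k+1}}A.$$
The objective of (6) at $(v',w')$ is therefore at most $\kappa^2/A\le\kappa^2$.

**Part (iii).** For $\alpha=0$ we have $v=h$, and the constraint $w_1\ge v_0$ may be dropped. The two sums in (6) are convex in $(h,w)$. They are exchanged when $h$ and $w$ are both reversed. Averaging a point with its reversal shows that their maximum has the same infimum as their average, which is
$$\frac12\sum_{k=0}^m\frac{w_k^2+w_{k+1}^2}{h_k}-1.$$
Minimizing over $h$ by Cauchy–Schwarz gives the claim. ∎

### 5.3 Proof of Theorem 3

We use the following characterization [23, Proposition A.1]. A distribution with a positive continuous density on an open interval is log-concave if and only if $I=f\circ V=1/V'$ is concave on $(0,1)$.

Write $\bar\beta=\min(\beta,1-\beta)$. Concavity and positivity give
$$2\bar\beta\,I(\tfrac12)\le I(\beta)\le2I(\tfrac12),\qquad|I'|\le I/\bar\beta.$$
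The upper bound on $I$ implies $\sigma\ge1/(2\sqrt{12}\,I(\frac12))$. Consequently,
$$V'(\beta)\le\sqrt{12}\,\sigma/\bar\beta,\qquad|V''(\beta)|\le\sqrt{12}\,\sigma/\bar\beta^2. \tag{12}$$
Also $V'=1/I$ is convex, so its right derivative $V''$ is nondecreasing.

*Quadrature error.* By symmetry it suffices to bound $\int_0^{1/2}|V-\Pi V|$. A cell $J=[t_j,t_{j+1}]$ satisfies $t_{j+1}\le16t_j$ and $|J|\le Ct_j^{3/4}/M$. Subtracting the quadratic Taylor polynomial at $t_j$, which $\Pi$ reproduces, gives
$$\int_J|V-\Pi V|\le C|J|^3\big(V''(t_{j+1})-V''(t_j)\big).$$
Sum over the cells with $2^{-i-1}\le t_j<2^{-i}$. The increments of $V''$ telescope, so by (12) these cells contribute at most
$$CM^{-3}2^{-9i/4}\cdot\sigma4^i=C\sigma M^{-3}2^{-i/4}.$$
This is summable in $i$. The end cell contributes $\int_0^{t_1}\beta V'(\beta)\,d\beta\le C\sigma M^{-4}$. Since $M\ge m/4$,
$$\Big|\mathrm S-\int\varphi\,\Pi V\Big|\le CC_1\sigma m^{-3}. \tag{13}$$

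*Sampling error.* Let $\Lambda(\beta)=\log(\beta/(1-\beta))$. By (12),
$$|V(u)-V(\beta)|\le\sqrt{12}\,\sigma\,|\Lambda(u)-\Lambda(\beta)|.$$
For $r=\lceil n\beta\rceil$ we have $\widehat V_n(\beta)=V(U_{(r)})$. The variable $\Lambda(U_{(r)})$ is distributed as $\log\Gamma_r-\log\Gamma'_{n+1-r}$, for independent gamma variables with the indicated shapes. The Chernoff bound gives
$$\mathbb P\big(|\log(\Gamma_k/k)|\ge x\big)\le2\exp\big(-k\min(x,x^2)/3\big).$$
The shapes $r$ and $n+1-r$ exceed $n\beta$ and $n(1-\beta)$, respectively, by amounts in $[0,1]$. Integrating the tail bound, we obtain for $q\ge1$
$$\|\widehat V_n(\beta)-V(\beta)\|_{L^q}\le C\sigma\Big(\sqrt{\frac q{n\bar\beta}}+\frac q{n\bar\beta}\Big). \tag{14}$$

Write (7) as $\sum_kw_k\widehat V_n(\beta_k)$. Each cell $J$ contributes at most $CC_1|J|$ in absolute value to the weights of its nodes. On an interior cell, $\bar\beta$ varies by a factor of at most $16$. Comparison with integrals therefore gives
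$$\sum_k|w_k|\,\bar\beta_k^{-1/2}\le CC_1,\qquad\sum_k|w_k|\,\bar\beta_k^{-1}\le CC_1\log(2m).$$
Combine these bounds with (13), (14) and Minkowski's inequality. Markov's inequality for the $q$-th moment then proves the first claim.

For the second claim, take $q=cn\epsilon^2$. If $q<1$, the asserted bound is trivial. Otherwise choose $C'$ large and then $c$ small, noting that $\epsilon\log(2m)$ is bounded. ∎

### 5.4 Proof of Theorem 4

Let $V_0(\beta)=\int_0^\beta du/(1+u(1-u))$. Then $4/5\le V_0'\le1$, $|V_0''|\le1$ and $(1/V_0')''=-2$. In general, $f\circ V=1/V'$ and $(|f'|/f^3)\circ V=|V''|$. So there is $c_0>0$ such that every $V\in C^3[0,1]$ with $\|V-V_0\|_{C^s}\le c_0$ belongs to $\mathcal P_s$. Let $\psi(t)=t^4(1-t)^4$ on $[0,1]$, extended by zero.

*The term $n^{-1/2}$.* Compare $V_0$ with $V_0+t\psi$, where $t=c/\sqrt n$. The two distributions have the same support. Their distribution functions differ uniformly by $O(t)$, and hence so do their densities $1/(V'\circ F)$. The Kullback–Leibler divergence between the two samples is therefore $O(nt^2)$. For small $c$, their total variation distance is at most $1/2$. The SRMs differ by $t\int\varphi\psi$, so Le Cam's bound gives an error of order $n^{-1/2}$ with probability at least $1/4$.

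*The term $m^{-s}$.* If $m>\sqrt n/(8C_1)$, the previous bound suffices. Otherwise take $Z$ as in Lemma 5 with $\eta=n^{-1/2}$, so that $|Z|\le1/(4C_1)$.

Assumption (A1) forces $\varphi\ge1/2$ on $(1-1/(2C_1),1)$. Removing $Z$ from this interval leaves at most $m+1$ intervals $J$, of total length at least $1/(4C_1)$. Put
$$V(\beta)=V_0(\beta)+c\sum_J|J|^s\,\psi\Big(\frac{\beta-\inf J}{|J|}\Big).$$
For small $c$, this function belongs to $\mathcal P_s$, and it agrees with $V_0$ on $Z$. By convexity,
$$\mathrm S(V)-\mathrm S(V_0)\ge c\sum_J|J|^{s+1}\ge c\,m^{-s}.$$
Since $2\exp(-2)<1/2$, Lemma 5 and Le Cam's bound apply. Use whichever of the two pairs has the larger separation. ∎

## 6 Conclusions

The bounded-support conditions on $m$ in [1] have the right order, and its Gaussian and exponential conditions can be replaced by $m\asymp\epsilon^{-1/3}$. Under a moment condition alone, the best error is asymptotic to $K/m$, and for CVaR under finite variance it is given exactly by (6).

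Our statistical lower bounds concern ranks fixed in advance. They do not cover levels chosen both sequentially and at random, which are known to help for bounded monotone integrands [11]. We have also not determined the sharp constants for the log-concave class or for the regime $m\asymp\sqrt n$.

## Appendix A. Proof of Proposition 1

**Part (i).** We follow the usual proof of Carlson's inequality [24], which is the case $\Psi=x^2$. Put $A_j(a)=\int_{\mathbb R}(a+\Psi(|x|))^{-j}dx$. For $V\in\mathcal B$,
$$\Big(\int\sqrt{V'}\Big)^2\le\int\big(a+\Psi(|V|)\big)\cdot\int\frac{V'}{a+\Psi(|V|)}\le(1+a)A_1(a).$$
The right side tends to infinity as $a\to0$ and as $a\to\infty$. It therefore has a minimizer, at which $A_1=(1+a)A_2$.

At any such stationary point, the density $f=(a+\Psi(|x|))^{-2}/A_2$ satisfies $\mathbb E\Psi(|X|)=1$. Its quantile function satisfies
$$\Big(\int\sqrt{V'}\Big)^2=\Big(\int\sqrt f\Big)^2=\frac{A_1^2}{A_2}=(1+a)A_1,$$
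so equality holds. The listed values come from $a=p-1$ for $\Psi=x^p$, and $a=1$ for $\Psi=\exp(x)-1$.

**Part (ii).** The ratio defining $\theta$ tends to $0$ as $\theta\downarrow\pi$ and equals $1$ at $2\pi$, so a solution exists. Put $r=(1-\alpha)/(\theta-\sin\theta)$. On $[\alpha,1]$, define $g$ by the cycloid
$$1-\beta=r(t-\sin t),\qquad g=r(1-\cos t),\qquad0\le t\le\theta.$$
On $[0,\alpha]$, put $g(\beta)=-\beta\cot(\theta/2)$. The equation for $\theta$ says that these pieces meet at $\alpha$.

The function $V=-g'$ equals $\cot(\theta/2)$ below $\alpha$ and $\cot(t/2)$ above it. It is nondecreasing, with $V'=r/g^2$ on $(\alpha,1)$. Direct integration gives
$$\int\frac\varphi g=\frac\theta{1-\alpha},\qquad\|g'\|_2^2=r(\theta+\sin\theta)+\alpha\cot^2(\theta/2)=r\theta.$$
The inequality (9) also holds for this $g$. Together with Lemma 1, it gives $2K\le\theta\sqrt{r\theta}/(1-\alpha)$. The function $V/\sqrt{r\theta}$ lies in $\mathcal B$ and attains this bound. Substituting for $r$ gives the stated formula. ∎
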